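\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dt}{\delta t}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Dimensionless ODEs at all times:\\ the attracting subspace of SGD in two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimension, one-pass stochastic gradient descent (SGD) on a wide two-layer network initially stays close to a low-dimensional subspace selected by the target, where it obeys dimension-free ODEs. The general guarantees for this reduction expire after a time logarithmic in the width $p$ and the dimension $d$. We prove that the dynamics stays close to this subspace at all times. For Gaussian inputs and any target with a square-integrable gradient, the covariance of the first-layer weights is dominated by a multiple of the expected gradient outer product of the target, up to an error of order $(1+\gamma)/p+1/d$, where $\gamma$ is the learning rate. The constants do not depend on time, $p$, $d$, $\gamma$ or the number of relevant directions, and nothing is assumed about the loss landscape. The result holds for SGD with the erf activation and any positive weight decay. It holds for every smooth bounded activation once any amount of isotropic noise is also added. Without noise the general statement is false: we exhibit a two-index target for which gradient flow, from random initialisation, aligns almost all neurons along one irrelevant direction.
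\end{abstract}

\section{Introduction}
Much of what is known about the training of two-layer networks comes from replacing SGD by a smaller deterministic system. When the input dimension $d$ diverges, one obtains ODEs for the overlaps between neurons \cite{saad,goldt,veiga}. When the width $p$ diverges, one obtains a PDE for their distribution \cite{mmn,chizat}. Arnaboldi, Stephan, Krzakala and Loureiro \cite{askl} combined the two. If the target depends on $k$ directions of a Gaussian input and both $p$ and $d$ are large, it suffices to track $k+1$ numbers per neuron: its $k$ overlaps with the target, and the norm of its component $w_i^\bot$ orthogonal to them. These numbers solve ODEs in which $d$ does not appear.

The error of this reduction at time $T$ is bounded by $e^{CT}(p^{-1/2}+d^{-1/2})$, up to logarithms. The bound is void after a time of order $\log\min(p,d)$, while leaving even one symmetric saddle takes a time of order $\log d$. Some loss is unavoidable, because fluctuations decide when and where a saddle is left. The more basic question is whether the low-dimensional description itself survives. As observed in \cite{askl}, this is governed by the operator norm of the Gram matrix $Q^\bot$ of the vectors $w_i^\bot$. It is of order $1+p/d$ at initialisation, and \cite{askl} conjectured that an attraction towards the target subspace keeps it there. Should it reach order $p$, the neurons would agree on an irrelevant direction, and the reduced variables need no longer determine the risk.

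We prove this conjecture in a stronger form under arbitrarily weak regularisation, and show that it fails in general. Our \textbf{main contributions} are:
\begin{itemize}
\item At \emph{every} step of SGD, the weight covariance is dominated by the expected gradient outer product of the target, up to a constant factor and an error $(1+\gamma)/p+1/d$. Any initial alignment with other directions is forgotten exponentially fast (Theorem~\ref{thm:main}).
\item For a multi-index target this gives $\sup_\nu\E\|Q^{\bot\nu}\|_\op\le C(1+\gamma+p/d)$, and the dimensionless ODEs can be restarted at any step with the same accuracy as at initialisation. The multi-index assumption can also be dropped: for the dynamics, every target behaves as a $k$-index target up to an error $O(1/k)$ (Corollary~\ref{cor:main}).
\item For a general activation, noiseless gradient flow can create a macroscopic spurious feature, with $\|Q^\bot\|_\op\ge cp$ (Theorem~\ref{thm:counter}). No such feature exists at a local minimum of the regularised risk (Proposition~\ref{prop:minima}).
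\end{itemize}

\paragraph{Related work ---} Dimension-free equations on bounded time intervals were also obtained in \cite{abbe,berthier}, and \cite{hajjar} showed that symmetries are conserved at infinite width. Longer horizons have been reached for particular single-index targets \cite{mahankali}, under a local convexity condition along the mean-field trajectory \cite{gwb}, and when the mean-field loss decays quickly \cite{gb}. These works follow one limiting trajectory from time zero. That conclusion is stronger than ours, but it needs such hypotheses, and can otherwise require exponential width \cite{wangyang}.

The closest all-time result is \cite{mousavi}, where the weights converge to the target subspace when the weight decay exceeds a threshold set by the activation and the residual. In our notation, the threshold makes every rate $S_i$ in \eqref{eq:fields} positive. We work at arbitrarily small weight decay, where these rates can be negative. For noisy dynamics, uniform-in-time particle approximations follow from log-Sobolev inequalities \cite{chen,suzuki}. At our temperature $\tau/d$, their general constants or relaxation times are exponential in $d$; see also \cite{mwe}. Our argument does not use convergence to equilibrium. Spikes of $Q^\bot$ caused by SGD noise when $\gamma\asymp p\asymp d$ are studied in \cite{demir}, and an empirical link between weight covariances and gradient outer products is reported in \cite{radha}.

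\section{Setting}
We consider the two-layer network
\begin{equation}
f_\Theta(x)=\frac1p\sum_{i=1}^p\sigma(w_i^\top x,a_i),\qquad w_i\in\R^d,\quad a_i\in\R^\ell .
\end{equation}
The $w_i$ are the rows of $W\in\R^{p\times d}$. The vector $a_i$ holds the other parameters of the neuron, such as a bias or a bounded output weight. Frozen output weights are covered by taking $\sigma$ locally constant in $a$. Primes denote derivatives of $\sigma$ in its first argument.

\paragraph{Training algorithm:} At step $\nu$ we draw a fresh sample $(x,y)$, set $\mathcal E=y-f_{\Theta^\nu}(x)$, and update
\begin{equation}\label{eq:sgd}
\begin{split}
w_i^{\nu+1}&=w_i^\nu+\dt\,\big[\mathcal E\,\sigma'(w_i^{\nu\top}x,a_i^\nu)\,x-\lambda w_i^\nu\big]+\sqrt{2\tau\dt/d}\;\xi_i^\nu,\\
a_i^{\nu+1}&=a_i^\nu+\dt\,\mathcal E\,\partial_a\sigma(w_i^{\nu\top}x,a_i^\nu),\qquad\qquad \dt=\frac{\gamma}{pd}.
\end{split}
\end{equation}
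Here $\lambda$ is the weight decay, $\tau$ is the strength of the injected noise, and the $\xi_i^\nu\sim\mathcal N(0,I_d)$ are independent. For $\lambda=\tau=0$ this is the algorithm of \cite{askl}, with the same $\gamma$, after rescaling inputs and weights by $\sqrt d$. Gradient flow is the limit $\gamma\to0$ at $\tau=0$.

\paragraph{Data model:} The inputs are $x\sim\mathcal N(0,I_d)$, and $\|\cdot\|_{L^2}$ refers to this law. The target is $g(x)=\E[y\mid x]$. We assume no structure on $g$, and describe its principal directions through
\[
\Gamma=\E\big[\nabla g\,\nabla g^\top\big],\qquad\text{with eigenvalues }\mu_1\ge\mu_2\ge\dots
\]
If $g$ depends on $k$ linear projections of $x$, as a teacher with $k$ neurons does, then $\mu_{k+1}=0$.

\paragraph{Technical assumptions:} Fix a constant $K\ge2$.
\begin{assump}\label{as:reg}
The function $\sigma$ is $C^4$, and it is bounded by $K$ together with its partial derivatives up to order four. Moreover $\ell\le K$, $\E y^8\le K$, and $g$ is weakly differentiable with $\E|\nabla g|^2\le K$.
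\end{assump}
\begin{assump}\label{as:init}
The initialisation is independent of the samples and the noise, and $\E(|w_i^0|^2-K)_+^2\le K/d$ for all $i$.
\end{assump}
This allows any deterministic bounded weights. It also allows independent $w_i^0\sim\mathcal N(0,I_d/d)$, which we call the \emph{Gaussian initialisation}.
\begin{assump}\label{as:cases}
We have $\lambda\in(0,1]$, and either
\begin{itemize}
\item[(a)] $\tau\in(0,1]$; or
\item[(b)] $\tau=0$ and $\sigma(t,a)=A(a)\erf(t/\sqrt2)$ for some function $A$.
\end{itemize}
\end{assump}
Case (b) with $A=1$ is the soft committee machine of \cite{saad}, trained by SGD with weight decay. Unless stated otherwise, positive constants $c,C,c_0,\dots$ depend only on $(K,\lambda,\tau)$. We set
\[
\eps=\frac{1+\gamma}{p}+\frac1d ,
\]
and assume $\gamma\le c_0p$ for a small constant $c_0\le 1$. This only excludes a range in which $\eps$ is not small.

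\section{The dimensionless description at long times}

\subsection{Main concepts}
\paragraph{Extended state:} We represent a neuron by a triple $\theta_i=(u_i,N_i,a_i)$, where $u_i\in\R^d$ and $q_i:=N_i-|u_i|^2\ge0$. It stands for a weight of squared norm $N_i$, made of $u_i$ and of a private part of squared norm $q_i$ that is orthogonal to everything else. The SGD iterate $\Theta^\nu$ is identified with the state $u=W^\nu$, $N_i=|w_i^\nu|^2$, $a=a^\nu$. For a function $\psi(t,a)$, write
\[
\psi_i(x)=\E_{Z\sim\mathcal N(0,1)}\,\psi\big(u_i^\top x+\sqrt{q_i}\,Z,\,a_i\big).
\]
The predictor is $f_\theta=\frac1p\sum_i\sigma_i$ and the residual is $r=f_\theta-g$. With expectations over $x$, define
\begin{equation}\label{eq:fields}
F_i=\E[\sigma_i'\,\nabla r]\in\R^d,\qquad D_i=\E[r\,\sigma_i''],\qquad S_i=\lambda+D_i .
\end{equation}
We compare SGD with the system $\dot\theta=b(\theta)$ given by
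\begin{equation}\tag{ODE}\label{eq:ode}
\dot u_i=-F_i-S_iu_i,\qquad \dot N_i=-2u_i^\top F_i-2S_iN_i+2\tau,\qquad \dot a_i=-\E[r\,(\partial_a\sigma)_i].
\end{equation}
It implies
\begin{equation}\label{eq:q}
\dot q_i=-2S_iq_i+2\tau .
\end{equation}
Let $\Lambda_i=u_i^\top x+\sqrt{q_i}Z$. Gaussian integration by parts gives
\begin{equation}\label{eq:N}
\dot N_i=-2\,\E[r\,\Lambda_i\,\sigma'(\Lambda_i,a_i)]-2\lambda N_i+2\tau\le C-\tfrac32\lambda N_i .
\end{equation}
Hence the convex set $\mathcal D=\{|u_i|^2\le N_i\le B\text{ for all }i\}$ is invariant for a large constant $B\ge K$. We write $\hat\Theta^\nu\in\mathcal D$ for the iterate in which each weight with $|w_i^\nu|^2>B$ is rescaled to squared norm $B$. This truncation is used only in the analysis.

\paragraph{Dimensionless equations:} Let $\Pi$ project on the top $k$ eigenvectors of $\Gamma$, with $k<d$. Set $W^\bot=W(I-\Pi)$ and $Q^\bot=W^\bot W^{\bot\top}$. If $g$ is replaced by $g_k=\E[g\mid\Pi x]$, then \eqref{eq:ode} preserves the set $\{u=u\Pi\}$. We call its restriction to this set the \emph{$k$-dimensional ODE}. It has $k+1+\ell$ variables per neuron and does not involve $d$. For a $k$-index target, frozen $a$ and $\lambda=\tau=0$, it is the system (HDMF-ODE) of \cite{askl}, up to self-interaction terms of order $1/p$.

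\subsection{The regularised dynamics}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:reg}--\ref{as:cases}, for every $\nu\ge0$ there is a random variable $X_\nu\ge0$ such that
\[
\frac1p\,W^{\nu\top}W^\nu\preceq C\,\Gamma+X_\nu I_d,\qquad
\E X_\nu\le C\Big(\frac{1+\gamma}{p}+\frac1d+e^{-c\nu\dt}\,\frac{\E\|W^0\|_\op^2}{p}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumptions \ref{as:reg} and \ref{as:cases}, use the Gaussian initialisation. Let $\eps_k=\eps+\mu_{k+1}$, so that $\eps_k\le\eps+K/(k+1)$ for every target, and $\eps_k=\eps$ for a $k$-index target. For every $k<d$ and every $\nu\ge0$:
\begin{itemize}
\item[(i)] $\E\|Q^{\bot\nu}\|_\op\le Cp\,\eps_k$;
\item[(ii)] $\E\big\|f_{\Theta^\nu}-\E_x[f_{\Theta^\nu}\mid\Pi x]\big\|_{L^2}^2\le C\eps_k$;
\item[(iii)] if $\bar\theta$ solves the $k$-dimensional ODE from $(\hat W^\nu\Pi,\hat N^\nu,a^\nu)$, then for all $n\ge0$,
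\[
\E\big\|f_{\Theta^{\nu+n}}-f_{\bar\theta(n\dt)}\big\|_{L^2}^2\le Ce^{Cn\dt}\,\eps_k .
\]
\end{itemize}
\end{corollary}

The elapsed time $\nu\dt$ appears in none of the bounds of the corollary. A width independent of both the dimension and the duration of training therefore suffices, however many saddles are crossed. The exponential in (iii) involves only the length of the forecast.

The proof combines two estimates. The first compares SGD with \eqref{eq:ode} from an arbitrary configuration, with no independence between neurons. It uses the norm
\[
\|\theta\|_*=\|u\|_\op+|N|+\|a\|_F ,
\]
in which a macroscopic displacement has size $\sqrt p$. The operator norm is essential. The injected noise moves every neuron by an amount of order one, but its operator norm is only of order $\sqrt{1+p/d}$.

\begin{proposition}\label{prop:window}
Fix $\nu\ge0$ and let $\theta$ solve \eqref{eq:ode} from $\hat\Theta^\nu$. Then
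$\E\|\Theta^{\nu+n}-\theta(n\dt)\|_*^2\le Ce^{Cn\dt}\,p\,\eps$ for all $n\ge0$.
\end{proposition}

The second estimate makes the attraction precise. It is global in the initial condition.

\begin{proposition}\label{prop:attract}
There are constants $C_1,c$ such that every solution of \eqref{eq:ode} in $\mathcal D$ satisfies, for all $e\in\R^d$ and $t\ge0$,
\[
|u(t)e|\le C_1\exp(-ct)\,|u(0)e|+C_1\sqrt{p\;e^\top\Gamma e}.
\]
\end{proposition}

Here is the mechanism. Since $\nabla f_\theta=\frac1p\sum_j\sigma_j'u_j$, the vector $v=ue\in\R^p$ solves
\begin{equation}\label{eq:column}
\dot v=-(\diag S+\mathsf K)\,v+\big(\E[\sigma_i'\,\partial_eg]\big)_{i\le p},\qquad \mathsf K_{ij}=\tfrac1p\E[\sigma_i'\sigma_j'].
\end{equation}
The rates $S_i$ may be negative, so there is no attracting force at a given instant. They are, however, positive on average over time. In case (a), this is because the noise feeds $q_i$ in \eqref{eq:q} and yet $q_i$ stays bounded. In case (b), it follows from the identity $\sigma''=-t\sigma'$. The interaction $\mathsf K$ is positive semidefinite, but it does not commute with $\diag S$, so it could destabilise the system by oscillating. This is ruled out because \eqref{eq:ode} dissipates a bounded free energy.

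The two propositions are proved in Appendices \ref{app:window} and \ref{app:attract}. Appendix~\ref{app:main} applies them on successive windows of fixed length. Each window halves the error inherited from the past, so errors do not accumulate.

\subsection{The unregularised dynamics}
Assumption~\ref{as:cases} cannot be removed. We first show that for a general activation, the conjectured bound fails for gradient flow, with or without weight decay.

\begin{theorem}\label{thm:counter}
Let $f(x)=\frac1p\sum_is_i\,\sigma_0(w_i^\top x)$, where $\sigma_0(t)=\sin t+10^{-3}\cos(\sqrt2\,t)$, and the output weights $s_1=\dots=s_{p-1}=1$, $s_p=-1$ are frozen. There are a smooth compactly supported function $g$ of $(x_1,x_2)$ and absolute constants $c,p_0>0$ with the following property. Let $\lambda\in[0,1]$, $p\ge p_0$ and $d\ge d_0(p,\lambda)$. With probability at least $0.9$ over the Gaussian initialisation, gradient flow reaches a time at which
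\[
\|Q^\bot\|_\op\ge c\,p\qquad\text{and}\qquad\big\|f-\E[f\mid x_1,x_2]\big\|_{L^2}^2\ge c .
\]
Here $\bot$ refers to the first two coordinates. Up to that time, all weights satisfy $|w_i|\le1/c$.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. While the last neuron waits at a saddle, the others are attracted to the target subspace and merge. They then travel together to a region where the subspace is repelling, and leave it as one neuron. The attraction thus erases the diversity on which the averaging relies, whereas the noise in case (a) keeps restoring it. Such a feature cannot be present at a local minimum.

\begin{proposition}\label{prop:minima}
Let Assumption~\ref{as:reg} hold, $\lambda>0$ and $g=g_k$. At every critical point of $\frac12\|f_\Theta-g\|_{L^2}^2+\frac\lambda{2p}\|W\|_F^2$ with positive semidefinite Hessian,
\[
\big\|f_\Theta-\E[f_\Theta\mid\Pi x]\big\|_{L^2}^2\le C\Big(\frac1p+\frac1{d-k}\Big).
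\]
\end{proposition}

Weight decay cannot be dropped in case (b) either. Recall that when $d\to\infty$ at fixed $p$ and $\gamma$, the matrix $Q=WW^\top$ converges on bounded time intervals to a solution of the Saad--Solla equations \cite{goldt,veiga}.

\begin{proposition}\label{prop:diverge}
Let $\sigma(t,a)=\erf(t/\sqrt2)$, $\lambda=\tau=0$, and let $y\sim\mathcal N(0,\Delta)$ be independent of $x$, so that $\Gamma=0$. If $\gamma\Delta>2$, then for every $p$ the solution of the Saad--Solla equations with $Q(0)=I_p$ is unbounded.
\end{proposition}
Both propositions are proved in Appendix~\ref{app:short}.

\section{Conclusion}
Under any fixed regularisation of the kind in Assumption~\ref{as:cases}, the principal subspace of the target attracts SGD for the whole duration of training. The dimensionless ODEs then apply at every stage of learning, including for targets with no exact low-dimensional structure. Without such regularisation, a wide network can break the rotational symmetry of its task.

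Several questions remain open. Our constants deteriorate quickly as $\lambda\to0$ or, in case (a), as $\tau\to0$. They must diverge, but we do not know the correct rate. We do not treat the ReLU, or the erf network with $\lambda=0$ and small $\gamma$. Finally, our counterexample uses one negative output weight, and we do not know whether one exists with all output weights equal.

\begin{thebibliography}{99}\small
\bibitem{saad} D.~Saad, S.~Solla. On-line learning in soft committee machines. \emph{Phys.\ Rev.\ E} 52, 1995.
\bibitem{goldt} S.~Goldt, M.~Advani, A.~Saxe, F.~Krzakala, L.~Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. \emph{NeurIPS}, 2019.
\bibitem{veiga} R.~Veiga, L.~Stephan, B.~Loureiro, F.~Krzakala, L.~Zdeborov\'a. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. \emph{NeurIPS}, 2022.
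\bibitem{mmn} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{chizat} L.~Chizat, F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{askl} L.~Arnaboldi, L.~Stephan, F.~Krzakala, B.~Loureiro. From high-dimensional \& mean-field dynamics to dimensionless ODEs: A unifying approach to SGD in two-layers networks. \emph{COLT}, 2023. arXiv:2302.05882.
\bibitem{abbe} E.~Abbe, E.~Boix-Adser\`a, T.~Misiakiewicz. The merged-staircase property. \emph{COLT}, 2022.
\bibitem{berthier} R.~Berthier, A.~Montanari, K.~Zhou. Learning time-scales in two-layers neural networks. \emph{Found.\ Comput.\ Math.}, 2024.
\bibitem{hajjar} K.~Hajjar, L.~Chizat. On the symmetries in the dynamics of wide two-layer neural networks. \emph{Electron.\ Res.\ Arch.} 31, 2023.
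\bibitem{mahankali} A.~Mahankali, J.~HaoChen, K.~Dong, M.~Glasgow, T.~Ma. Beyond NTK with vanilla gradient descent. \emph{NeurIPS}, 2023.
\bibitem{gwb} M.~Glasgow, D.~Wu, J.~Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. Preprint, 2025.
\bibitem{gb} M.~Glasgow, J.~Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. Preprint, 2026.
\bibitem{wangyang} Y.~Wang, J.~Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
\bibitem{mousavi} A.~Mousavi-Hosseini, S.~Park, M.~Girotti, I.~Mitliagkas, M.~Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. \emph{ICLR}, 2023.
\bibitem{chen} F.~Chen, Z.~Ren, S.~Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. Preprint, 2022.
\bibitem{suzuki} T.~Suzuki, D.~Wu, A.~Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. \emph{NeurIPS}, 2023.
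\bibitem{mwe} A.~Mousavi-Hosseini, D.~Wu, M.~Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. \emph{ICLR}, 2025.
\bibitem{demir} S.~Demir, Z.~Do\u{g}an. Decomposing SGD dynamics in neural networks: teacher-induced spikes and variance inflation. arXiv:2611.24908.
\bibitem{radha} A.~Radhakrishnan, D.~Beaglehole, P.~Pandit, M.~Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. \emph{Science} 383, 2024.
\bibitem{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{desoer} C.~Desoer. Slowly varying system $\dot x=A(t)x$. \emph{IEEE Trans.\ Automat.\ Control} 14, 1969.
\bibitem{ioannou} P.~Ioannou, J.~Sun. \emph{Robust Adaptive Control}. Prentice Hall, 1996.
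\bibitem{bjw} D.~Bresch, P.-E.~Jabin, Z.~Wang. Modulated free energy and mean field limit. \emph{S\'eminaire Laurent Schwartz}, 2019--2020.
\end{thebibliography}

\appendix

\section{Approximation in operator norm: proof of Proposition \ref{prop:window}}\label{app:window}

\paragraph{Preliminaries} For a vector field $X$ on $\R^d$, let $\nabla^*X=x^\top X-\operatorname{div}X$. We use the standard facts \cite[Sec.~1.3]{nualart}
\begin{equation}\label{eq:div}
\E[r\,\nabla^*X]=\E[\nabla r^\top X],\qquad \E(\nabla^*X)^2\le\E|X|^2+\E\|\nabla X\|_F^2 .
\end{equation}
We also use that a $p\times d$ standard Gaussian matrix $G$ has $\E\|G\|_\op^2\le C(p+d)$ \cite[Thm.~4.4.5]{vershynin}. On $\mathcal D$, the quantities $\|r\|_{L^2}$, $\|\nabla r\|_{L^2}$, $|F_i|$ and $|S_i|$ are at most $C$. In particular $\|b\|_*\le C\sqrt p$ there.

\begin{lemma}\label{lem:lip}
For $\theta,\tilde\theta\in\mathcal D$,
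\[
\sqrt p\,\|f_\theta-f_{\tilde\theta}\|_{L^2}+|S(\theta)-S(\tilde\theta)|+\|b(\theta)-b(\tilde\theta)\|_*\le C\|\theta-\tilde\theta\|_* .
\]
\end{lemma}
\begin{proof}
Since $\mathcal D$ is convex, it suffices to bound derivatives along a segment with $\|\dot\theta\|_*=1$. Let $\psi$ be $\sigma$, $\sigma'$, $\sigma''$ or a component of $\partial_a\sigma$. We have $\partial_{q_i}\psi_i=\frac12\psi_i''$ and $\nabla\psi_i'=\psi_i''u_i$. Therefore
\begin{equation}\label{eq:variation}
\dot\psi_i=\nabla^*(\psi_i'\,\dot u_i)+\tfrac12\psi_i''\,\dot N_i+(\partial_a\psi)_i^\top\dot a_i .
\end{equation}
For $v\in\R^p$, put $X=\sum_iv_i\psi_i'\dot u_i$. Then $|X|\le K|v|\,\|\dot u\|_\op$, and
\[
\|\nabla X\|_F=\|\dot u^\top\diag(v_i\psi_i'')\,u\|_F\le K\sqrt B\,|v|\,\|\dot u\|_\op .
\]
By \eqref{eq:div} and Cauchy--Schwarz, $\|\sum_iv_i\dot\psi_i\|_{L^2}\le C|v|$. Applying this bound and its dual coordinate by coordinate gives, for all vectors $V_i$ and all vector-valued $\Phi\in L^2$,
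\begin{equation}\label{eq:dual}
\Big\|\sum_i\dot\psi_iV_i\Big\|_{L^2}^2\le C\sum_i|V_i|^2,\qquad \sum_i\big|\E[\dot\psi_i\Phi]\big|^2\le C\|\Phi\|_{L^2}^2 .
\end{equation}
Now $\dot r=\frac1p\sum_i\dot\sigma_i$ and $\nabla\dot r=\frac1p\sum_i(\dot\sigma_i'u_i+\sigma_i'\dot u_i)$. By the first inequality in \eqref{eq:dual}, both have $L^2$ norm at most $C/\sqrt p$. By the product rule and the second inequality, the derivatives of $(F_i)_i$, $(D_i)_i$ and $(\E[r(\partial_a\sigma)_i])_i$ have Euclidean norm at most $C$.

The other terms in the derivative of $b$ are $(\diag S)\dot u$, $(\diag S)\dot N$ and $(\dot u_i^\top F_i)_i$. The first is bounded in operator norm and the second in Euclidean norm, since $|S_i|\le C$. For the third,
\[
\sum_i(\dot u_i^\top F_i)^2\le K^2\,\E\sum_i(\dot u_i^\top\nabla r)^2\le C\|\dot u\|_\op^2 .\qedhere
\]
\end{proof}
Thus $b$ is Lipschitz on $\mathcal D$, and by \eqref{eq:q}--\eqref{eq:N} it never points out of $\mathcal D$. So \eqref{eq:ode} has a unique global solution from each point of $\mathcal D$.

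\paragraph{One step of SGD} Write $\E_\nu$ for expectation given the past, and $\Delta$ for the increment over one step. When all $q_i=0$, integration by parts gives $\E[r\sigma_i'x]=F_i+D_iw_i$. Hence $\E_\nu\Delta w_i$ and $\E_\nu\Delta a_i$ equal $\dt$ times the corresponding components of $b(\Theta^\nu)$. Next, $\Delta N_i=2w_i^\top\Delta w_i+|\Delta w_i|^2$. Using $\E y^8\le K$ and $d\,\dt\le c_0$, we get
\begin{equation}\label{eq:step}
\big|\E_\nu\Delta N_i-\dt\,b_{N_i}(\Theta^\nu)\big|\le C\dt^2(d+N_i),\qquad
\E_\nu(\Delta N_i)^2\le C\dt^2(1+N_i)^2+C\frac{\dt}{d}N_i ,
\end{equation}
with constants that do not depend on $B$.

\begin{lemma}\label{lem:trunc}
If $B$ is large and $c_0$ is small, then for every $\nu$,
\[
\E\Big[\|\Theta^\nu-\hat\Theta^\nu\|_*^2+\|b(\Theta^\nu)-b(\hat\Theta^\nu)\|_*^2+p\,\|f_{\Theta^\nu}-f_{\hat\Theta^\nu}\|_{L^2}^2\Big]\le C\frac pd .
\]
\end{lemma}
\begin{proof}
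Let $H_i=(N_i-B)_+$. By \eqref{eq:N} and \eqref{eq:step}, $\E_\nu\Delta N_i\le-\lambda\dt(N_i-B)$. The function $N\mapsto(N-B)_+^2$ has a $2$-Lipschitz derivative, so
\[
\E_\nu(H_i^{\nu+1})^2\le(1-2\lambda\dt)H_i^2+C\dt^2(1+H_i^2)+C\frac{\dt}{d}(1+H_i)\le(1-\lambda\dt)H_i^2+C\frac{\dt}{d}.
\]
With Assumption~\ref{as:init}, this gives $\sup_\nu\E(H_i^\nu)^2\le C/d$.

We have $|w_i-\hat w_i|\le H_i=N_i-\hat N_i$, and so $\|f_\Theta-f_{\hat\Theta}\|_{L^2}\le K\bar H$ with $\bar H=\frac1p\sum_jH_j$. Both states have $q=0$. At such states, with $G_i=\E[r\,\sigma'(w_i^\top x,a_i)x]$, the components of $b$ are
\[
-G_i-\lambda w_i,\qquad -2w_i^\top G_i-2\lambda N_i+2\tau,\qquad -\E[r\,\partial_a\sigma(w_i^\top x,a_i)].
\]
Testing against unit vectors gives $|G_i|\le C$ and $|G_i-\hat G_i|\le C(H_i+\bar H)$. Hence each component changes by at most $C(H_i+\bar H)$ under truncation. Summing the squares proves the lemma.
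\end{proof}

\paragraph{Conclusion} Let $T=n\dt$ and decompose
\[
\Theta^{\nu+n}=\Theta^\nu+\dt\sum_{j<n}b(\Theta^{\nu+j})+\Xi_n+M_n+R_n .
\]
Here $\Xi_n$ is the sum of the injected noises in the $u$-component, $M_n$ is the rest of the martingale part, and $R_n$ is the sum of the biases in \eqref{eq:step}. The matrix $\Xi_n$ has independent $\mathcal N(0,2\tau T/d)$ entries, so $\E\|\Xi_n\|_\op^2\le CT(1+p/d)$. The other two terms are bounded in Euclidean norm. Since $\E N_i^2\le C$,
\[
\E\|M_n\|_*^2\le Cnp\Big(\dt^2d+\frac{\dt}d\Big)=CT\Big(\gamma+\frac pd\Big),\qquad
\E\|R_n\|_*^2\le Cp\,(n\dt^2d)^2\le CT^2\gamma .
\]
By Lemma~\ref{lem:lip}, $\theta(n\dt)$ differs from $\hat\Theta^\nu+\dt\sum_{j<n}b(\theta(j\dt))$ by at most $CT\dt\sqrt p\le CT\sqrt{p\eps}$. Let $e_n^2=\E\|\Theta^{\nu+n}-\theta(n\dt)\|_*^2$. Lemmas \ref{lem:lip} and \ref{lem:trunc} give
\[
e_n\le C(1+n\dt)\sqrt{p\eps}+C\dt\sum_{j<n}e_j ,
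\]
and the discrete Gr\"onwall inequality finishes the proof.\qed

\section{The attraction: proof of Proposition \ref{prop:attract}}\label{app:attract}

\subsection{A dimension-free stability lemma}
The next lemma is in the spirit of the theory of slowly varying linear systems \cite{desoer,ioannou}. Unlike there, the matrix need not be stable at each time, and its variation is controlled only on average over the coordinates. The Lyapunov function adds the interaction energy to a diagonal term, as does the modulated free energy of \cite{bjw}.

\begin{lemma}\label{lem:stab}
For $i\le p$, let $S_i(t)$ be real and let $\varphi_i(t)$ take values in a Hilbert space, both $C^1$ on $[0,\infty)$. Suppose that for some $L\ge1$ and $\kappa>0$, all $i$, and all $s\le t$,
\[
|S_i|,\|\varphi_i\|\le L,\qquad \int_s^tS_i\ge\kappa(t-s)-L,\qquad \int_0^\infty\frac1p\sum_{j}\big(\dot S_j^2+\|\dot\varphi_j\|^2\big)\le L .
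\]
Let $\mathsf K_{ij}=\frac1p\langle\varphi_i,\varphi_j\rangle$. Then every solution of $\dot v=-(\diag S+\mathsf K)v$ satisfies $|v(t)|\le Ce^{-c(t-s)}|v(s)|$ for $s\le t$, where $c,C$ depend only on $(L,\kappa)$.
\end{lemma}
\begin{proof}
Define $h_i$ by $\dot h_i=2-2S_ih_i$ and $h_i(0)=1$. The first hypothesis gives $h_i\ge1/L$. The second gives $\exp(-2\int_s^tS_i)\le Ce^{-2\kappa(t-s)}$, and hence $h_i\le C$. Since $\ddot h_i=-2S_i\dot h_i-2\dot S_ih_i$,
\[
|\dot h_i(t)|\le Ce^{-2\kappa t}+C\int_0^te^{-2\kappa(t-s)}|\dot S_i(s)|\,ds .
\]
Young's convolution inequality gives $\int_0^\infty\dot h_i^2\le C+C\int_0^\infty\dot S_i^2$. Therefore
\[
m(t)^2:=\frac1p\sum_i\big(\dot h_i^2+\|\dot\varphi_i\|^2\big)\qquad\text{satisfies}\qquad\int_0^\infty m^2\le C .
\]
Let $Jv=p^{-1/2}\sum_iv_i\varphi_i$, so that $\mathsf K=J^*J$ and $\|J\|_\op\le L$. Put
\[
\mathsf A=\diag(1/h_i)+J^*J,\qquad \mathsf H=\diag\big(\dot h_i/(2h_i)\big).
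\]
Then $cI\preceq\mathsf A\preceq CI$. Since $S_i=1/h_i-\dot h_i/(2h_i)$, the equation reads $\dot v=-\mathsf Av+\mathsf Hv$. For $\mathcal V=v^\top\mathsf Av$,
\[
\dot{\mathcal V}=-2|\mathsf Av|^2+2v^\top\mathsf A\mathsf Hv+v^\top\dot{\mathsf A}v
=-2|\mathsf Av|^2+2\big\langle Jv,(J\mathsf H+\dot J)v\big\rangle ,
\]
because the two diagonal terms $\pm\sum_iv_i^2\dot h_i/h_i^2$ cancel. The Hilbert--Schmidt norm of $J\mathsf H+\dot J$ is at most $Cm$. Hence
\[
\dot{\mathcal V}\le(-2c+Cm)\mathcal V\le(-c+C'm^2)\mathcal V ,
\]
and integrating from $s$ to $t$ proves the lemma.
\end{proof}

\subsection{Verification of the hypotheses}
Take a solution of \eqref{eq:ode} in $\mathcal D$ and set $\varphi_i=\sigma_i'\in L^2$. The first hypothesis holds on $\mathcal D$.

\paragraph{Positivity on average} In case (a), \eqref{eq:q} and $|S_i|\le C$ give $c\le q_i(t)\le B$ for $t\ge1$. For such times,
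\[
S_i=\frac\tau{q_i}-\frac12\frac{d}{dt}\log q_i .
\]
So the second hypothesis holds with $\kappa=\tau/B$; the interval $[0,1]$ only affects $L$. In case (b) we have $\sigma''(t,a)=-t\sigma'(t,a)$, and \eqref{eq:N} becomes $\dot N_i=2D_i-2\lambda N_i$. Thus
\[
S_i=\lambda(1+N_i)+\tfrac12\dot N_i ,
\]
and the hypothesis holds with $\kappa=\lambda$, since $0\le N_i\le B$.

\paragraph{Slow variation} Consider the free energy
\[
\mathcal F=\frac12\|r\|_{L^2}^2+\frac1{2p}\sum_i\big(\lambda N_i-\tau\log q_i\big),
\]
where the logarithm is absent in case (b). We have $|\mathcal F|\le C$ for $t\ge1$. By \eqref{eq:variation} and \eqref{eq:div}, $\E[r\dot\sigma_i]=F_i^\top\dot u_i+\frac12D_i\dot N_i-|\dot a_i|^2$. Substituting $\dot N_i=2u_i^\top\dot u_i+\dot q_i$ and using \eqref{eq:q},
\[
p\,\dot{\mathcal F}=\sum_i\Big[(F_i+S_iu_i)^\top\dot u_i+\tfrac12\big(S_i-\tfrac\tau{q_i}\big)\dot q_i-|\dot a_i|^2\Big]
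\le-\sum_i\Big[|\dot u_i|^2+\frac{\dot q_i^2}{4B}+|\dot a_i|^2\Big].
\]
The velocities are bounded on $[0,1]$, so $\int_0^\infty\frac1p\sum_i|\dot\theta_i|^2\le C$. Lemma~\ref{lem:lip} gives $\sum_i\dot S_i^2\le C\sum_i|\dot\theta_i|^2$, and \eqref{eq:div}--\eqref{eq:variation} give $\|\dot\sigma_i'\|_{L^2}\le C|\dot\theta_i|$. This is the third hypothesis.

Lemma~\ref{lem:stab} therefore bounds the propagator of \eqref{eq:column}. The forcing term in \eqref{eq:column} has norm at most $K\sqrt p\,\|\partial_eg\|_{L^2}=K\sqrt{p\,e^\top\Gamma e}$. Variation of constants gives Proposition~\ref{prop:attract}.\qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

\paragraph{Proof of Theorem \ref{thm:main}} Write $s(e)=\sqrt{e^\top\Gamma e}$. Choose a constant $T\ge1$ with $C_1\exp(-cT)\le\frac12$, and let $n=\lceil T/\dt\rceil$. Fix $\nu\ge0$ and $j\le n$. By Propositions \ref{prop:window} and \ref{prop:attract} and Lemma~\ref{lem:trunc}, there is $\zeta_{\nu,j}\ge0$ with $\E\zeta_{\nu,j}^2\le C\eps$ such that, for all unit vectors $e$ simultaneously,
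\begin{equation}\label{eq:rec}
\frac{|W^{\nu+j}e|}{\sqrt p}\le C_1\exp(-cj\dt)\frac{|W^\nu e|}{\sqrt p}+C_1s(e)+\zeta_{\nu,j}.
\end{equation}
Define
\[
Y_l=\sup_{|e|=1}\Big(\frac{|W^{ln}e|}{\sqrt p}-2C_1s(e)\Big)_+ .
\]
Taking $j=n$ in \eqref{eq:rec} gives $Y_{l+1}\le\frac12Y_l+\zeta_{ln,n}$. By Minkowski's inequality,
\[
(\E Y_l^2)^{1/2}\le2^{-l}\big(\E\|W^0\|_\op^2/p\big)^{1/2}+C\sqrt\eps .
\]
For a general step $\nu=ln+j$ with $j<n$, apply \eqref{eq:rec} once more:
\[
|W^\nu e|/\sqrt p\le(2C_1^2+C_1)\,s(e)+C_1Y_l+\zeta_{ln,j}.
\]
Squaring proves the theorem with $X_\nu=2(C_1Y_l+\zeta_{ln,j})^2$.\qed

\paragraph{Proof of Corollary \ref{cor:main}} We have $\mu_{k+1}\le\Tr\Gamma/(k+1)\le K/(k+1)$. The Gaussian initialisation has $\E\|W^0\|_\op^2\le C(1+p/d)$. Restricting Theorem~\ref{thm:main} to the kernel of $\Pi$ gives (i). By the Gaussian Poincar\'e inequality, applied conditionally on $\Pi x$,
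\begin{equation}\label{eq:poincare}
\big\|f_\Theta-\E[f_\Theta\mid\Pi x]\big\|_{L^2}^2\le\|(I-\Pi)\nabla f_\Theta\|_{L^2}^2=\Big\|\frac1p\sum_i\sigma_i'w_i^\bot\Big\|_{L^2}^2\le\frac{K^2}{p}\|Q^\bot\|_\op ,
\end{equation}
which gives (ii).

For (iii), let $b_k$ be the field $b$ with target $g_k$. It also leaves $\mathcal D$ invariant. At a state with $u=u\Pi$, every $\psi_i$ is a function of $\Pi x$. Since $\E[\Pi\nabla g\mid\Pi x]=\nabla g_k$, the fields $b$ and $b_k$ then differ only in their $u$-component, by the matrix with rows $\E[\sigma_i'(I-\Pi)\nabla g]$. Its operator norm is at most $K\sqrt{p\mu_{k+1}}$. If $\theta$ solves \eqref{eq:ode} from $\hat\Theta^\nu$, Lemma~\ref{lem:lip} and Gr\"onwall's inequality give
\[
\|\theta(t)-\bar\theta(t)\|_*\le Ce^{Ct}\big(\|W^{\bot\nu}\|_\op+\sqrt{p\mu_{k+1}}\big).
\]
Combine this with (i), Proposition~\ref{prop:window}, and the bounds on $f$ in Lemmas \ref{lem:lip} and \ref{lem:trunc}.\qed

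\section{A spurious feature: proof of Theorem \ref{thm:counter}}\label{app:counter}
In this appendix all constants are absolute. Write $w=(\alpha,z,w^\bot)$, $m=(\alpha,z)$, $q=|w^\bot|^2$ and $\omega=e^{-q/2}$. We choose a small $\rho\in(0,0.1)$, and then a small $\eta>0$. Neither depends on $p$, $d$ or $\lambda$.

\paragraph{The target} Let $P_1(z)=1-6\sin^2z$, $P_2(z)=1+7\sin^2z$, and
\[
\phi(w)=\omega^2P_1(z)+\omega P_2(z)\sin\alpha .
\]
By the product-to-sum formulas, there is a finitely supported signed measure $\pi_0$ on $\R^2$ with
\[
\int\sin(m^\top v)\,d\pi_0(v)=P_2(z)\sin\alpha,\qquad 10^{-3}\int\cos(\sqrt2\,m^\top v)\,d\pi_0(v)=P_1(z).
\]
Indeed, the first condition involves only the odd part of $\pi_0$, and the second only its even part. Let $\beta$ be a smooth radial probability density with compact support, $\hat\beta$ its characteristic function, and $\beta_\eta=\eta^{-2}\beta(\cdot/\eta)$. Define $g$ as $\eta^{-1}\pi_0*\beta_\eta$ divided by the standard Gaussian density on $\R^2$. Then
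\[
\phi_\eta(w):=\eta\,\E[g\,\sigma_0(w^\top x)]=\hat\beta(\sqrt2\eta m)\,\omega^2P_1(z)+\hat\beta(\eta m)\,\omega P_2(z)\sin\alpha .
\]
This function is even in $z$, and it tends to $\phi$ with all its derivatives on bounded sets as $\eta\to0$. After a linear change of time, the flow is
\begin{equation}\label{eq:flow}
\dot w_i=s_i\nabla\phi_\eta(w_i)-\eta\lambda w_i-\eta s_i\E[f\,\sigma_0'(w_i^\top x)\,x].
\end{equation}
Let $\mathsf K_{ij}=\frac{s_is_j}p\E[\sigma_0'(w_i^\top x)\sigma_0'(w_j^\top x)]$. Integrating by parts in the last term gives
\begin{align*}
\dot\alpha_i&=s_i\omega_iP_2(z_i)\cos\alpha_i+o(1),\\
\dot z_i&=L_iz_i-\eta\textstyle\sum_j\mathsf K_{ij}z_j,& L_i&=s_i(7\omega_i\sin\alpha_i-6\omega_i^2)\,\tfrac{\sin2z_i}{z_i}+o(1),\\
\dot w_i^\bot&=-S_iw_i^\bot-\eta\textstyle\sum_j\mathsf K_{ij}w_j^\bot,& S_i&=s_i\big(2\omega_i^2P_1(z_i)+\omega_iP_2(z_i)\sin\alpha_i\big)+o(1).
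\end{align*}
Here $o(1)\to0$ as $\eta\to0$, uniformly in $p$, $d$, $\lambda$ and over bounded weights. If $|w_i|^2,|w_j|^2\le10$, then
\begin{equation}\label{eq:positive}
\E[\sigma_0'(w_i^\top x)\sigma_0'(w_j^\top x)]\ge e^{-(|w_i|^2+|w_j|^2)/2}\cosh(w_i^\top w_j)-2\cdot10^{-6}>0 ,
\end{equation}
since the cross terms vanish by parity.

\paragraph{Reduction to a fixed dimension} Fix $p$ and $\lambda$. The flow stays in the span of the initial weights and the first two coordinate vectors. By the dimension independence noted in \cite{askl}, we may view it as the same flow in $\R^{p+2}$, where $d$ enters only through the initial condition. Let
\[
\varkappa=\frac{1}{(p-1)|z_p|}\sum_{i<p}|z_i| .
\]
Bounding the Gaussian density of $z_p(0)$ gives $\mathbb P(\varkappa(0)>10)\le\frac{2}{10\pi}<0.07$. Also $(\alpha_i,z_i,q_i)(0)\to(0,0,1)$ in probability as $d\to\infty$. Consider any sequence of initial conditions with this limit and with $\varkappa(0)\le10$. It suffices to show that the conclusion holds along a subsequence.

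\paragraph{Step 1: the plateau} For $\eta=0$ and $z=0$, a neuron of sign $s$ obeys
\[
\dot\alpha=s\omega\cos\alpha,\qquad \dot q=-2s(2\omega^2+\omega\sin\alpha)\,q .
\]
Start from $(\alpha,q)=(0,1)$. If $s=1$, then $q\to0$ and $\alpha\to\pi/2$. If $s=-1$, then $\alpha$ decreases in $(-\pi/2,0]$ and $\dot q=2\omega(2\omega-|\sin\alpha|)q$. So $q$ stays bounded, $\alpha\to-\pi/2$ and $\omega\to1/2$. Define
\[
U_+=\{|\alpha-\tfrac\pi2|,\ |z|,\ |w^\bot|\le\rho\},\qquad U_-=\{|\alpha+\tfrac\pi2|,\ |z|,\ |\omega-\tfrac12|\le\rho\}.
\]
By continuity, there is $T_0=T_0(\rho)$ such that, for small $\eta$ and far along the sequence, the neurons $i<p$ are inside $U_+$ and neuron $p$ is inside $U_-$ at time $T_0$. Up to errors $O(\rho)+o(1)$, we have $(L_i,S_i)=(2,3)$ on $U_+$ and $L_p=10$ on $U_-$. On $U_-$ we also have $S_p=\omega(1-2\omega+O(\rho^2))+o(1)$. Hence these sets can be left only through $|z|=\rho$.

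\paragraph{Step 2: the last neuron leaves first} The equations for $z$ give
\[
\dot\varkappa\le\big(\max_{i<p}L_i-L_p\big)\varkappa+C\eta(1+\varkappa)^2,\qquad \frac d{dt}\log|z_p|\ge L_p-C\eta(1+\varkappa).
\]
For small $\eta$, it follows that $\varkappa\le C_0$ on $[0,T_0]$, with $C_0\ge10$ independent of $\eta$. While the neurons remain in $U_\pm$, the coefficient of $\varkappa$ is at most $-7$. So $\varkappa\le C_0$ persists, and $|z_p|$ grows at rate at least $8$. Let $T_1$ be the first time at which $|z_p|=\rho/(pC_0)$. Until then all $|z_i|<\rho$, so no neuron leaves $U_\pm$. Thus $T_1$ is finite, and $T_1\to\infty$ along the sequence because $z_p(0)\to0$.

Shift time by $T_1$ and pass to a subsequence converging locally uniformly. The limit solves \eqref{eq:flow} for all $t\in\R$. For $t\le0$ it lies in $U_+^{p-1}\times U_-$, and it satisfies $\varkappa\le C_0$, $z_p\neq0$ and $|z_i(t)|\le\rho e^{8t}$. By symmetry, assume $z_p>0$.

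\paragraph{Step 3: the other neurons have merged} In the limit solution, two neurons $i,j<p$ follow the same time-dependent vector field. On the convex set $U_+$, its Jacobian is within $0.1$ of $\nabla^2\phi(\frac\pi2,0,0)=\diag(-1,2,-3I)$. Let $X=|z_i-z_j|$, and let $Y$ be the distance between the two neurons in the other coordinates. For $t\le0$ we have $\dot Y\le-0.9Y+0.1X$. Since $Y$ is bounded and $X=O(e^{8t})$, we get $Y=O(e^{8t})$. On the other hand, $|w_i-w_j|$ grows at rate at most $3$. So $|w_i-w_j|(0)\le Ce^{-3t}e^{8t}$ for all $t\le0$, and $w_i\equiv w_j$.

Denote the common neuron by $w_+$, and write $w_-=w_p$. Absorbing the self-interactions into the $o(1)$ terms of the rates,
\[
\dot z_\pm=L_\pm z_\pm+c_\pm z_\mp,\qquad \dot w_\pm^\bot=-S_\pm w_\pm^\bot+c_\pm w_\mp^\bot .
\]
By \eqref{eq:positive}, $0<c_\pm\le C\eta$ as long as $|w_\pm|^2\le10$. The ratio $R=z_+/z_-$ and the overlap $\chi=\langle w_+^\bot,w_-^\bot\rangle$ satisfy
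\[
\dot R=(L_+-L_--c_-R)R+c_+,\qquad \dot\chi=-(S_++S_-)\chi+c_+q_-+c_-q_+ .
\]
For $t\le0$, both are bounded, both linear coefficients are at most $-2$, and both source terms are positive. Hence $z_+(0)>0$ and $\chi(0)>0$. The same equations show that $z_+$, $z_-$ and $\chi$ stay positive as long as $|w_\pm|^2\le10$.

\paragraph{Step 4: the merged neuron leaves the subspace} Suppose that $|w_+^\bot(t)|<\rho$ for all $t\ge0$. Then the constraints
\[
|\alpha_\pm\mp\tfrac\pi2|\le\rho,\qquad |z_\pm|\le2,\qquad\omega_-\ge\tfrac14
\]
are preserved, because the field points strictly inwards on each face. For $\alpha$, this follows from $P_2\ge1$. For $z$, it follows from $\sin4<0$, since the factor multiplying $\sin2z$ is positive for both neurons. For $\omega_-$, the inequalities $P_1\le1\le P_2$ give $S_-\ge\frac14(\cos\rho-\frac12)+o(1)$ at $\omega_-=\frac14$. These constraints imply $|w_\pm|^2\le10$.

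Consequently $\dot z_+\ge L_+z_+\ge cz_+$ while $0<z_+\le1.4$, and $\dot z_+<0$ at $z_+=1.7$. So $z_+$ eventually stays in $[1.4,1.7]$. There,
\[
S_+=3-5\sin^2z_++O(\rho)+o(1)\le-1 ,
\]
and $\dot q_+=-2S_+q_++2c_+\chi\ge2q_+$. As $\chi>0$ forces $q_+>0$, the quantity $q_+$ grows without bound, a contradiction.

Hence $|w_+^\bot|=\rho$ at a first time $t_*\ge0$. Along the subsequence, at time $T_1+t_*$, the neurons $i<p$ converge to $w_+(t_*)$, and all weights have stayed bounded. So eventually $\|Q^\bot\|_\op\ge\rho^2(p-1)/2$. The limiting predictor is within $C/p$ of $\sigma_0(w_+^\top x)$. The $L^2$ distance from this function to its conditional expectation given $(x_1,x_2)$ is continuous and positive on the compact set $\{|m|^2\le10,\ q=\rho^2\}$. It is therefore bounded below, which gives the second inequality for $p\ge p_0$.\qed

\section{Proofs of Propositions \ref{prop:minima} and \ref{prop:diverge}}\label{app:short}

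\paragraph{Proof of Proposition \ref{prop:minima}} At a critical point, $\lambda w_i=-\E[r\sigma_i'x]$, so $|w_i|\le C$. The diagonal block of the Hessian for $w_i$ gives
\[
\E[r\sigma_i''xx^\top]+\lambda I+\tfrac1p\E[\sigma_i'^2xx^\top]\succeq0 .
\]
Take the trace over the kernel of $\Pi$, and let $\Delta_\bot$ be the Laplacian on that space. Integration by parts gives $\E[r\sigma_i''|x^\bot|^2]=(d-k)D_i+\E\Delta_\bot(r\sigma_i'')$. The last term is bounded by $C$, because $g$ does not depend on $x^\bot$. Hence $S_i\ge-K^2/p-C/(d-k)$. Multiply the critical point equation $F_i+S_iw_i=0$ by $w_i^\bot$ and average over $i$:
\[
\|(I-\Pi)\nabla f_\Theta\|_{L^2}^2=-\frac1p\sum_iS_i|w_i^\bot|^2\le C\Big(\frac1p+\frac1{d-k}\Big).
\]
The first inequality in \eqref{eq:poincare} concludes.\qed

\paragraph{Proof of Proposition \ref{prop:diverge}} Let $\mathsf G=\diag D+\mathsf K$ and $\Sigma_{ij}=\E[\mathcal E^2\sigma_i'\sigma_j']$, evaluated at $q=0$. The Saad--Solla equations read
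\[
\dot Q=-\mathsf GQ-Q\mathsf G+\frac\gamma p\Sigma ,
\]
and they preserve $Q\succ0$. As in case (b), the identity $\sigma''=-t\sigma'$ gives $\dot Q_{ii}=2D_i+\frac\gamma p\Sigma_{ii}$. The terms $D_i$ therefore cancel in
\[
\frac d{dt}\big(\Tr Q+\log\det Q\big)=-2\Tr\mathsf K+\frac\gamma p\Tr\Sigma+\frac\gamma p\Tr(Q^{-1}\Sigma)\ge(\gamma\Delta-2)\Tr\mathsf K ,
\]
where we used $\Sigma\succeq\Delta\,p\,\mathsf K$. If $Q$ were bounded, then $\Tr\mathsf K=\frac2{\pi p}\sum_i(1+2Q_{ii})^{-1/2}$ would be bounded below. Then $\Tr Q+\log\det Q$ would tend to infinity, a contradiction.\qed

\end{document}
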